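# The exact noise tolerance of logistic regression with Markov sampling and other cleaning rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study schemes that repeatedly keep, discard or relabel training examples, with probabilities monotone in the current margin, and refit a smooth convex Lipschitz loss with a ridge penalty on the resulting Markov sample. For every such scheme we compute its exact tolerance $\tau$ to label noise. Consider halfspaces through the origin and input laws with a density component bounded below near the origin. The scheme is consistent under all instance-dependent noise of rate at most $\eta\in(0,1/2)$ if and only if $\eta\le\tau$. Above $\tau$, uniform noise can make every iterate wrong on almost all inputs, however the penalty is tuned. For the logistic loss, independent sampling and deletion of misclassified examples have $\tau=0$. Markov sampling with weights $e^{-\beta\cdot\mathrm{loss}}$ has $\tau=1/2$ for $\beta=1$ and $\tau=0$ for every other $\beta>0$. Under uniform noise, interpolating random pairs of examples removes the assumption on the input law. Kernel logistic regression with Markov sampling is then consistent at every noise rate below $1/2$, provided that the kernel is bounded and the clean labels are the signs of a function in its Hilbert space.

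**Keywords:** logistic regression model; Markov sampling; label noise; sample selection; generalization ability

## 1. Introduction

Classifiers are often improved by cleaning the training set with a preliminary model and fitting again. Brodley and Friedl [1] deleted misclassified examples, and Miranda et al. [2] also relabeled them. Reed et al. [3] mixed observed labels with predictions, and Bootkrajang and Kabán [4] modeled the label flips. Xu et al. [5] and Zou et al. [6] resampled the data by a Markov chain that favors examples with small loss. Qian, Xiao and Hu [7] applied this sampler to logistic regression and observed lower misclassification rates than under independent sampling. They attributed part of the gain to accepting suspicious examples with a small probability instead of deleting them. Their bound takes the stationary law of the chain as the test distribution, so it does not account for this gain. This raises a general question: which cleaning rules actually remove label noise?

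Long and Servedio [8] proved that, without cleaning, uniform noise of any positive rate defeats every convex potential. They later asked for conditions that give both robustness and accuracy [9]. Ghosh et al. [10] and Zhou et al. [11] gave symmetry and asymmetry-ratio conditions for the robustness of *global* risk minimizers. Le Roux [12] and Meng et al. [13] showed that reweighting and refitting decreases an implicit nonconvex objective, which need not be minimized globally. Diakonikolas et al. [14] showed that stationary points of a normalized sigmoid loss recover a homogeneous halfspace, up to sign, under Massart noise and regular input laws.

In this paper we answer the question for all rules that are monotone in the margin. Each scheme has an explicit function $\psi$, the net pull of an example as a function of its margin. When $\psi\ge0$, the tolerance is

$$\tau=\inf_t\frac{\psi(t)}{\psi(t)+\psi(-t)}.$$

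Theorems 1 and 2 show that $\tau$ is the exact threshold for homogeneous halfspaces when the input law is spread near the origin. Theorem 2 extends the Long–Servedio phenomenon from one convex fit to arbitrarily many rounds of cleaning. Theorems 3 and 4 concern uniform noise and add a variant of the SMOTE interpolation [15], which is used for preprocessing in [7]. Schemes with $\tau=1/2$ then learn a halfspace under every bounded input law, in any dimension. For logistic regression with a monotone filter, $\tau$ also becomes the threshold over all finite-dimensional input laws with a margin. Logistic regression with Markov sampling attains the largest possible value, $\tau=1/2$.

The ratio defining $\tau$ is a binary analogue of the asymmetry ratio of [11]. Our descent inequality follows [12, 13], and testing the gradient against the target is the perceptron argument, also used in [14]. Special-purpose algorithms already learn halfspaces under uniform noise [16, 17]. The contribution here is the exact classification of cleaning schemes, for their actual iterates on finite samples.

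Section 2 defines the schemes. Section 3 proves the main results. Section 4 computes the tolerance of common rules, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Classification model

Let $\mathcal H$ be a separable Hilbert space. Inputs lie in its unit ball, and $f\in\mathcal H$ acts by $f(x)=\langle f,x\rangle$. This covers linear models and, through the feature map, kernels with $K(u,u)\le1$.

The clean label of $X$ is $\operatorname{sgn}f^*(X)$, where $\|f^*\|=1$ and $f^*(X)\ne0$ almost surely. The observed label $Y\in\{-1,1\}$ differs from it with conditional probability $\eta(X)\le\eta<1/2$. The noise is *uniform* if $\eta(X)\equiv\eta$. We put

$$h=1-2\eta,\qquad Z=YX,\qquad U=\operatorname{sgn}(f^*(X))X,\qquad \operatorname{err}(f)=\Pr\{f(U)\le0\}.$$

The excess misclassification error of $\operatorname{sgn}f$ is at most $\operatorname{err}(f)$, and at most $h\operatorname{err}(f)$ under uniform noise.

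The loss of $f$ on a signed example $z$ is $\phi(f(z))$. We assume that $\phi$ is convex, $\phi(0)>0$, $\phi(\infty)=0$, and $p=-\phi'$ is Lipschitz with values in $[0,1]$. The logistic loss is $\phi=-\ln\sigma$, where $\sigma(t)=1/(1+e^{-t})$. The regularization error of the *noise-free* problem along $f^*$ is

$$D(\lambda)=\min_{R\ge1}\{E\phi(Rf^*(U))+\lambda R^2\}.$$

We have $D(\lambda)\ge\lambda$, and $D(\lambda)\to0$ as $\lambda\to0$ by dominated convergence.

**Definition 1.** *An input law on $\mathbb R^d$, $d\ge2$, is $(\kappa,r)$-spread if its projection on every two-dimensional subspace containing $f^*$ dominates $\kappa$ times the area measure on the disc of radius $r$ about the origin.*

### 2.2. Cleaning rules and Markov sampling

**Definition 2.** *A cleaning rule is a pair of nonnegative functions $(a,b)$, with $a$ nondecreasing, $b$ nonincreasing, $a+b\le1$ and $a(0)>b(0)$. An example of margin $t$ is kept with weight $a(t)$ and relabeled with weight $b(t)$. The rule is a filter if $b\equiv0$. A scheme is a triple $(\phi,a,b)$.*

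For an old margin $t'$ and a new margin $t$, let

$$\psi(t',t)=a(t')p(t)-b(t')p(-t),\qquad \psi(t)=\psi(t,t),\qquad \rho(t)=-\int_0^t\psi(s)\,ds.$$

Then $|\psi|\le1$, and $\psi(t',t)$ is nondecreasing in $t'$, and nonincreasing and Lipschitz in $t$. For i.i.d. training vectors $z_1,\dots,z_n$, put

$$\mathcal E_n(f)=\frac1n\sum_i\rho(f(z_i)),\qquad G_n(f)=2\lambda f-\frac1n\sum_i\psi(f(z_i))z_i.$$

Their expectations are denoted by $\mathcal E(f)$ and $G(f)$.

**The algorithm.** Start from $f_0=0$ and perform Steps 1–3 for $j=0,\dots,k-1$.

- **Step 1.** Give the states $z_i$ and $-z_i$ the weights $a(f_j(z_i))$ and $b(f_j(z_i))$. For a filter, omit the states $-z_i$. Let $nW_j$ be the total weight.
- **Step 2.** Generate $\zeta_1,\dots,\zeta_m$ from a uniformly chosen initial state. Propose a uniform state and accept it with probability $\min\{1,\text{proposed weight}/\text{current weight}\}$, or with probability one if the current weight is zero. After a rejection, repeat the current state.
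- **Step 3.** Let $f_{j+1}$ minimize $\widehat Q_j(f)=\frac{W_j}{m}\sum_{l=1}^m\phi(f(\zeta_l))+\lambda\|f\|^2$.
- **Output.** Return the iterate $\hat f\in\{f_1,\dots,f_k\}$ with the smallest $\|G_n\|$.

*Markov sampling* is the filter $a=e^{-\phi}$. Its first round uses independent draws, and its acceptance ratio is the quantity $p_1$ of [7]. We do not include the further acceptance corrections or the class quotas of [7].

Ordinarily the $z_i$ are copies of $Z$. With *interpolation at rate $q$*, each $z_i$ is instead, with probability $q$, a copy of $(1-T)Z+TZ'$. Here $Z'$ is an independent signed example and $T$ is independent and uniform on $[0,1]$. This is SMOTE on signed examples with a random partner, and it uses at most $2n$ examples.

Throughout, $c$ and $C$ are positive constants depending only on the scheme, unless stated otherwise.

## 3. Bounds of noise tolerance

### 3.1. The tolerance of a scheme

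Put $\bar\psi(t)=\psi(t)+\psi(-t)$ and

$$g_\eta(t',t)=(1-\eta)\psi(t',t)-\eta\psi(-t',-t),\qquad g_\eta(t)=g_\eta(t,t).$$

The function $g_\eta(t',t)$ has the boundedness, monotonicity and continuity properties stated for $\psi(t',t)$. Without interpolation,

$$G(f)=2\lambda f-E[g_{\eta(X)}(f(U))U].\tag{3.1}$$

**Definition 3.** *The tolerance of a scheme is $\tau=\inf\{\psi(t)/\bar\psi(t):\bar\psi(t)>0\}$ if $\psi\ge0$, and $\tau=0$ otherwise.*

**Proposition 1.**

1. *For $0<\eta<1/2$, we have $\eta\le\tau$ if and only if $g_\eta(t)\ge0$ for all $t$.*
2. *We have $\tau=1/2$ if and only if $\psi$ is even and nonnegative. In this case $\psi$ is Lipschitz.*
3. *Let $\tau>0$ and $0\le\eta\le\tau$. Then $\rho$ is bounded and $(\tau-\eta)\bar\psi\le g_\eta\le p$. For some $t_0\in(0,1]$ depending only on the scheme, $\bar\psi\ge c$ on $[-t_0,t_0]$ and $g_\eta\ge ch$ on $[0,t_0]$.*

*Proof.* Part 1 follows from $g_\eta=\psi-\eta\bar\psi$ and $(1-\eta)g_\eta(t)+\eta g_\eta(-t)=h\psi(t)$.

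The equivalence in part 2 is immediate. For $t>s$ we have $\psi(t)\ge\psi(s,t)\ge\psi(s)-C(t-s)$. Evenness gives the matching upper bound.

In part 3, the bounds on $g_\eta$ follow from $\tau\bar\psi\le\psi\le p$. These inequalities and $\int_0^\infty p=\phi(0)$ also show that $\psi$ is integrable. For $t\ge0$ we have $\psi(t)\ge\psi(0,t)$, which is continuous and positive at zero. This gives the bound on $\bar\psi$, and also the bound on $g_\eta=h\psi$ when $\tau=1/2$. When $\tau<1/2$, use $g_\eta(t)\ge g_\tau(t)\ge g_\tau(0,t)$ and $g_\tau(0,0)>0$. □

**Definition 4.** *Let $d_*=1$ if $\psi(t)$ is Lipschitz, and $d_*=\dim\mathcal H$ otherwise. For $\xi>0$ and $0<\delta<1$, a run is $(\xi,\delta)$-accurate if*

$$n\ge C_0\frac{d_*+\ln(2/\delta)}{\xi^2},\qquad k\ge\frac{C_0}{\xi^2},\qquad m\ge\frac{C_0k}{\delta\xi^3},$$

*where $C_0$ is a sufficiently large constant of the scheme.*

### 3.2. Main tools

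We need six lemmas. The standard empirical process and concentration inequalities used below can be found in [18].

**Lemma 1.** *Condition on the training set and the rounds before round $j$. Let $\pi_j$ be the normalized weights, let $V$ map the states into the unit ball of a Hilbert space, and put $\Delta=W_j(m^{-1}\sum_lV(\zeta_l)-\pi_jV)$. Then $E\|\Delta\|^2\le C/m$. If $V$ is real-valued, then $\Pr\{|\Delta|>\varepsilon\}\le Ce^{-cm\varepsilon^2}$.*

*Proof.* We may assume $W_j>0$. The transition matrix $P$ is reversible with respect to $\pi_j$. Since all weights are at most one, it satisfies the Doeblin condition $P(z,\cdot)\ge(W_j/2)\pi_j$. Hence $\|P^l(V-\pi_jV)\|_\infty\le2(1-W_j/2)^l$, and $A=W_j\sum_{l\ge0}P^l(V-\pi_jV)$ satisfies $\|A\|_\infty\le4$. Moreover,

$$m\Delta=A(\zeta_1)-PA(\zeta_m)+\sum_{l=2}^m\big(A(\zeta_l)-PA(\zeta_{l-1})\big).$$

The summands are martingale differences of norm at most 8. Orthogonality gives the first claim, and Azuma's inequality gives the second. □

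**Lemma 2.** *Let $\tau>0$. With probability at least $1-\delta$, for all $f\in\mathcal H$,*

$$\|G_n(f)-G(f)\|+|\mathcal E_n(f)-\mathcal E(f)|\le C\max\{1,\|f\|\}\sqrt{\frac{d_*+\ln(2/\delta)}n}.$$

*Proof.* Fix $R\ge1$ and consider $\|f\|\le R$. By contraction, the class $\{\rho\circ f\}$ has Rademacher complexity at most $CR/\sqrt n$. So does $\{\psi\circ f\}$ if $\psi$ is Lipschitz. Otherwise, $a(t)p(t)$ and $b(t)p(-t)$ are products of two monotone $[0,1]$-valued functions, and hence averages of indicators of intervals. Slabs have VC dimension $O(d_*)$, so the complexity is at most $C\sqrt{d_*/n}$.

The norm $\|G_n(f)-G(f)\|$ is the largest deviation of an empirical mean of $\psi(f(z))e(z)$ over $\|e\|\le1$. Use $4xy=(x+y)^2-(x-y)^2$, contraction and symmetrization. The expected supremum of the left side of the lemma over $\|f\|\le R$ is then at most $CR\sqrt{d_*/n}$. Since $\psi$ and $\rho$ are bounded, McDiarmid's inequality adds $C\sqrt{\ln(1/\delta')/n}$ at confidence $1-\delta'$. Take a union bound over $R=2^i$ and $\delta'=2^{-i-1}\delta$, $i\ge0$. □

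**Lemma 3.** *Let $\tau>0$ and $0<\xi\le\lambda\le1$. With probability at least $1-\delta$, a $(\xi,\delta)$-accurate run satisfies*

$$\|G(\hat f)\|\le\xi\max\{1,\|\hat f\|\},\qquad \mathcal E(\hat f)\le\xi-c\|G(0)\|^2.$$

*Proof.* Put $F_n=\mathcal E_n+\lambda\|\cdot\|^2$ and $Q_j(f)=W_jE_{\pi_j}\phi(f(\zeta))+\lambda\|f\|^2$. Then $\nabla Q_j(f_j)=G_n(f_j)$, and $\nabla Q_j$ is Lipschitz with constant $B=\operatorname{Lip}(p)+2$. Monotonicity in the old margin gives

$$\rho(t)-\rho(t')\le-\int_{t'}^t\psi(t',s)\,ds\qquad\text{for all }t,t'.$$

Therefore $F_n(f)-F_n(f_j)\le Q_j(f)-Q_j(f_j)$ for all $f$, and

$$F_n(f_{j+1})\le F_n(f_j)-\frac{\|G_n(f_j)\|^2}{2B}+e_j,\qquad e_j=Q_j(f_{j+1})-\min Q_j.$$

Let $\bar f$ minimize $Q_j$. Strong convexity gives $\|f_{j+1}-\bar f\|\le\|\nabla\widehat Q_j(\bar f)-\nabla Q_j(\bar f)\|/(2\lambda)$. By Lemma 1, $Ee_j\le C/(\lambda^2m)$. Thus $\sum_{j<k}e_j\le\xi/4$ with probability at least $1-\delta/2$. Since $F_n(0)=0$ and $F_n\ge-\phi(0)$, summation yields

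$$\|G_n(\hat f)\|\le\xi/2,\qquad F_n(\hat f)\le\xi/4-\|G_n(0)\|^2/(2B).$$

With probability at least $1-\delta/2$, the error in Lemma 2 is at most $\frac\xi4\max\{1,\|f\|\}\le\frac\xi4+\lambda\|f\|^2$. Applying this at $\hat f$ and at $0$, where $\|G(0)\|\le1$, proves both claims. □

The next lemma shows that an almost stationary point has little mass near its own decision boundary, except where $f^*$ is also small.

**Lemma 4.** *Let $V$ be a random vector in the unit ball with $f^*(V)>0$, and let $g$ be a random function with $0\le g\le p$. For $R\ge1$, put $M=\max\{R,\|f\|\}$ and $I=E[g(f(V))f^*(V)]$. If $\|2\lambda f-E[g(f(V))V]\|\le\lambda M/4$, then*

$$MI\le5\big(E\phi(Rf^*(V))+\lambda R^2\big).$$

*Proof.* The inner product with $f^*$ gives $I\le\frac94\lambda M$. This settles the case $M=R$.

Suppose that $M=\|f\|$. For $t>s$ we have $g(t)(t-s)\le\int_s^tp\le\phi(s)$, and $g(t)(t-s)\le\phi(s)$ is trivial for $t\le s$. The inner product with $f$ therefore gives

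$$\tfrac74\lambda M^2\le E[g(f(V))f(V)]\le RI+E\phi(Rf^*(V)).$$

Since $RI\le\frac34\lambda M^2+\frac{27}{16}\lambda R^2$, we obtain $\lambda M^2\le2(E\phi(Rf^*(V))+\lambda R^2)$. Finally, $MI\le\frac94\lambda M^2$. □

Now consider uniform noise of rate $\eta<\tau$ and interpolation at rate $q>0$. Let $U'$ be an independent copy of $U$, and put $U_T^\pm=(1-T)U\pm TU'$. Define a random pair $(V,g)$ as follows. With probability $1-q$ it is $(U,g_\eta)$. With probability $q$,

$$V=U_T^+,\qquad g(t)=(1-\eta)^2\psi(t)-\eta^2\psi(-t).$$

Separating the pairs in which exactly one label is flipped, we find

$$G(f)=2\lambda f-E[g(f(V))V]-qH(f),\tag{3.2}$$

$$\mathcal E(f)=J(f)+q\eta(1-\eta)E[\rho(f(U_T^-))+\rho(-f(U_T^-))],\tag{3.3}$$

where $\psi_o(t)=\psi(t)-\psi(-t)$ and

$$H(f)=\eta(1-\eta)E[\psi_o(f(U_T^-))U_T^-],\qquad J(f)=-E\int_0^{f(V)}g(t)\,dt.$$

If $\tau=1/2$, then $g=h\psi$ and the last terms of (3.2) and (3.3) vanish. In general $g_\eta/2\le g\le p$. In both cases

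$$ch\bar\psi\le g\le Chp.\tag{3.4}$$

The constants in (3.4) and in the next lemma may depend on $\eta$ only when $\tau<1/2$.

**Lemma 5.** *For this pair $(V,g)$, let $I=E[g(f(V))f^*(V)]$, $M\ge\max\{1,\|f\|\}$ and $\gamma>0$. If*

$$MI\le qh\gamma\varepsilon,\qquad J(f)\le h\varepsilon,\qquad \Pr\{f^*(U)<\gamma\}\le\varepsilon,$$

*then $\operatorname{err}(f)\le C\varepsilon$.*

*Proof.* Write $\alpha=\operatorname{err}(f)$. By (3.4) and Proposition 1,

$$\Pr\{f^*(V)\ge\gamma,\ |f(V)|\le t_0\}\le Cq\varepsilon/M.\tag{3.5}$$

With probability at least $\alpha(1-\alpha)-2\varepsilon$, we have $f(U)\le0<f(U')$ and $f^*(U),f^*(U')\ge\gamma$. For such a pair, $T\mapsto f(U_T^+)$ is $2M$-Lipschitz and has a zero in $[0,1]$. Thus $|f(U_T^+)|\le t_0$ on an interval of length at least $t_0/(2M)$. Comparison with (3.5) gives $\alpha(1-\alpha)\le C\varepsilon$.

It remains to exclude values of $\alpha$ near one. We have $\Pr\{f(V)>0\}\le2(1-\alpha)$ and $\Pr\{f^*(V)<\gamma\}\le2\varepsilon$. Hence (3.5) gives

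$$\Pr\{f(V)\ge-t_0\}\le2(1-\alpha)+C\varepsilon.$$

By (3.4), $-\int_0^tg$ is at least $ch$ for $t<-t_0$ and at least $-Ch$ for all $t$. Therefore $\varepsilon\ge J(f)/h\ge c-C(1-\alpha+\varepsilon)$, so $1\le C(1-\alpha+\varepsilon)$. Multiplying by $\alpha$ completes the proof. □

The last lemma constructs a trap whenever $g_\eta$ is negative somewhere.

**Lemma 6.** *Let $\tau<\eta<1/2$. There are $N\ge1$, $L\ge N+1$, $c_0>0$ and $\mu_1,\mu_2,\mu_3>0$ with the following property. Put $u_1=(1,0)$, $u_2=(-1,1)$, $u_3=u_2-Nu_1$ and*

$$\Phi(f',f)=\sum_{i=1}^3\mu_i\,g_\eta(f'(u_i),f(u_i))\,u_i.$$

*Suppose that $f_0=0$ and $\lambda_jf_{j+1}=\Phi(f_j,f_{j+1})+e_j$, with $\lambda_j>0$ and $\|e_j\|\le c_0$. Then every $f_j=(w_1,w_2)$ with $j\ge1$ satisfies $w_1>0$ and $w_2\le Lw_1$.*

*Proof.* Choose $t_1>0$ with $c_1=g_\eta(0,t_1)>0$. By Proposition 1, choose $t_3$ with $c_3=-g_\eta(t_3,t_3)\in(0,1]$. Put $c_2=\eta a(0)p(0)/2$. From the definitions,

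$$g_\eta(t',t)\le p(t),\qquad g_\eta(0,t)\le p(t)-2c_2\quad(t\ge0).$$

Choose $t_2\ge0$ with $p(t_2)\le c_2c_3/4$, and $N\ge1$ with $Nt_1+t_3\ge t_2$. Set

$$\mu_1=\frac{N+4}{c_1},\quad\mu_2=1,\quad\mu_3=\frac{c_2}2,\quad c_0=\frac{c_2c_3}8,\quad L=N+1+\frac{|t_3|}{t_1}.$$

We show that the following property, which holds for $f_0=0$, is preserved:

$$f(u_1)\ge0,\quad\text{and either}\quad f(u_2)\le0\quad\text{or}\quad f(u_3)\le t_3.\tag{3.6}$$

Assume it for $f'=f_j$, and write $f=f_{j+1}=(w_1,w_2)$. We always have $|\lambda_jw_2|\le\mu_2+\mu_3+c_0\le2$.

If $w_1\le t_1$, monotonicity gives $\lambda_jw_1\ge\mu_1c_1-\mu_2-(N+1)\mu_3-c_0\ge2$. Hence $w_1>0$ and $w_2\le w_1$, so $f(u_2)\le0$.

If $w_1>t_1$, we claim that $f(u_3)<t_3$. Otherwise $f(u_2)=f(u_3)+Nw_1\ge t_2\ge0$, and so $w_2\ge w_1>0$. However, monotonicity gives

$$\lambda_jw_2\le\begin{cases}-c_2+\mu_3+c_0<0,&\text{if }f'(u_2)\le0,\\ c_2c_3/4-\mu_3c_3+c_0<0,&\text{if }f'(u_3)\le t_3.\end{cases}$$

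This proves the claim, and then $w_2<(N+1)w_1+t_3\le Lw_1$. In both cases (3.6) and the conclusion hold. □

### 3.3. Main results

**Theorem 1.** *Let $0<\eta\le\tau$ and $\eta<1/2$. Suppose that the input law is $(\kappa,r)$-spread, $\eta(X)\le\eta$ and $q=0$. Put $\omega=(1-2\eta)\kappa r^3$. For $0<\lambda\le1$, a $(c\omega^2\lambda,\delta)$-accurate run satisfies, with probability at least $1-\delta$,*

$$\theta:=\angle(\hat f,f^*)\le CD(\lambda)/\omega,\qquad \operatorname{err}(\hat f)\le\Pr\{|f^*(X)|\le\theta\}.$$

*Proof.* By (3.1), $\|G(0)\|\ge h\psi(0)E|f^*(X)|\ge c\omega$. Choose $\nu=c\omega^2\le1$ so that the subtracted term in Lemma 3 is at least $2\nu$, and take $\xi=\nu\lambda/4$. Write $f=\hat f$. Then $-\|f\|\le\mathcal E(f)\le-\nu$, so $\|f\|\ge\nu$ and $\|G(f)\|\le\lambda\|f\|/4$.

By Proposition 1, Lemma 4 applies with $V=U$, $g=g_{\eta(X)}$ and the value of $R$ attaining $D(\lambda)$. It gives $MI\le5D(\lambda)$. Also,

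$$2\lambda\|f\|\cos\theta=I+\langle G(f),f^*\rangle\ge-\lambda\|f\|/4.$$

Thus $\cos\theta\ge-1/8$, which implies $\theta\le2\sin\theta$.

Assume $\theta>0$. In the plane of $f$ and $f^*$, choose coordinates with $f=(\|f\|,0)$ and $f^*=(\cos\theta,\sin\theta)$. The rectangle $[0,rt_0/(2M)]\times[r/4,r/2]$ lies in the disc of radius $r$. On this rectangle, $0\le f(x)\le t_0$ and $f^*(x)\ge(r/8)\sin\theta$. Proposition 1 and Definition 1 now give $MI\ge c\omega\sin\theta$, which proves the first bound. The second follows from $\|f/\|f\|-f^*\|\le\theta$. □

**Theorem 2.** *Let $\tau<\eta<1/2$ and $\varepsilon>0$. There is a problem in $\mathbb R^2$ with uniform noise $\eta$ such that, for all $n,m,k$ and $0\le q\le c$, with probability at least $1-Ce^{-cn}-Ckn^2e^{-cm}$,*

$$\operatorname{err}(f_j)\ge1-\varepsilon\qquad\text{for all }1\le j\le k.$$

*This holds even if $\lambda>0$ is chosen anew in every round, using everything observed so far. The input law can be taken to be spread, or to be supported on four points. Here $c$ and $C$ also depend on $\eta$ and $\varepsilon$.*

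*Proof.* Rescaling all inputs only rescales $f$ and $\lambda$, so we may work in the disc of radius $\|u_3\|$. Take the objects of Lemma 6 and a small $s>0$. Let $f^*$ point in the direction $(1,3L)$, and let $x_0$ have direction $(-2L,1)$ and length $s^2$. Then $f^*$ is positive at $u_1,u_2,u_3$ and $x_0$.

Give $u_i$ mass $s\mu_i$. If a spread law is wanted, place mass $s$ uniformly on the disc of radius $s^2$. Put the remaining mass at $x_0$. For $q\le s^2$, a training vector $z$ satisfies

$$E[\psi(f'(z),f(z))z]=s\Phi(f',f)+O(s^2)\tag{3.7}$$

uniformly in $f'$ and $f$.

Each coordinate of $\psi(f'(z),f(z))z$ is a signed sum of four products of three bounded nonnegative monotone functions of linear forms. Each product is a constant multiple of an average of indicators of intersections of three half-planes. By the VC inequality, (3.7) therefore holds for the empirical mean as well, outside an event of probability $Ce^{-cn}$.

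Likewise, $p(f(\cdot))$ is an average of indicators of half-planes, and half-planes cut out at most $Cn^2$ sets of states. By Lemma 1 and a union bound, outside an event of probability $Ckn^2e^{-cm}$, every round satisfies

$$\sup_f\Big\|\frac{W_j}m\sum_lp(f(\zeta_l))\zeta_l-\frac1n\sum_i\psi(f_j(z_i),f(z_i))z_i\Big\|\le s^2.$$

The equation $\nabla\widehat Q_j(f_{j+1})=0$ now reads $(2\lambda/s)f_{j+1}=\Phi(f_j,f_{j+1})+O(s)$. For small $s$, Lemma 6 applies and gives $f_j(x_0)<0$ for $1\le j\le k$. The mass of $x_0$ is $1-O(s)\ge1-\varepsilon$. □

**Theorem 3.** *Let $\tau=1/2$, let the noise be uniform of rate $\eta<1/2$, and let the input law on the unit ball of $\mathcal H$ be arbitrary. For $q,\lambda,\gamma\in(0,1]$, a $(\lambda/4,\delta)$-accurate run satisfies, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat f)\le C\left(\Pr\{|f^*(X)|<\gamma\}+\frac{D(\lambda)}{q(1-2\eta)\gamma}\right).$$

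*Here $d_*=1$, so the requirements on $n,k,m$ do not involve the dimension or the noise rate.*

*Proof.* The last terms in (3.2) and (3.3) vanish. By convexity, $E\phi(Rf^*(V))\le E\phi(Rf^*(U))$. Lemmas 3 and 4 therefore give $MI\le5D(\lambda)$ and $J(\hat f)\le\lambda\le D(\lambda)$. Apply Lemma 5. □

For example, take the logistic loss and $q=1$, and suppose that $|f^*(X)|\ge\gamma$. Choose $\lambda=C\sqrt{\ln(2/\delta)/n}$, with $n$ so large that $\lambda\le1/e$. Using $R=\gamma^{-1}\ln(1/\lambda)$ in $D(\lambda)$, we bound the excess misclassification error by

$$C\gamma^{-3}(\ln n)^2\sqrt{\ln(2/\delta)/n}$$

for every $\eta<1/2$. The special-purpose algorithm of [17] has the same power of $n$ and a better power of $\gamma$.

When $\tau<1/2$, pairs with one flipped label no longer cancel. A vanishing amount of interpolation still suffices.

**Theorem 4.** *Let $\phi$ be the logistic loss and suppose that $\bar\psi(t)\ge ce^{-|t|}$, as holds for every filter. Let the noise be uniform of rate $\eta<\tau$, and let $|f^*(X)|\ge\gamma>0$ almost surely. Take $0<\lambda\le e^{-5}$ and $q=\lambda\ln^3(1/\lambda)$. With probability at least $1-\delta$, a $(\lambda/8,\delta)$-accurate run satisfies*

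$$\operatorname{err}(\hat f)\le C/\ln(1/\lambda),$$

*where $C$ depends only on the scheme, $\eta$ and $\gamma$.*

*Proof.* For a filter, the hypothesis follows from $\psi(|t|)\ge a(0)\sigma(-|t|)$.

Write $f=\hat f$, $L=\frac14\ln(1/\lambda)$ and $\beta=\Pr\{|f(U)|\le L\}$. Note that $q\le0.85$ and $q\le C\sqrt\lambda$. Comparison with zero in Step 3 gives $\lambda\|f\|^2\le\phi(0)$. On the event of Lemma 3, the inner product of (3.2) with $f^*$ thus gives $I\le C\sqrt\lambda$. By (3.4), $I\ge ce^{-L}\beta$. Hence $\beta\le C\lambda^{1/4}\le CL^{-2}$.

We next bound $H(f)$. The function $\psi_o$ is odd, and $|\psi_o(t)|\le\psi(|t|)/\tau\le Ce^{-|t|}$. Fix $U,U'$ with $|f(U)|,|f(U')|>L$, and consider

$$\int_0^1\psi_o(f(U_T^-))U_T^-\,dT.$$

If $f(U_T^-)$ has no zero, this vector has norm at most $Ce^{-L}$. Otherwise $f(U_T^-)=S(T-T_0)$ with $|S|\ge2L$, and

$$U_T^-=U_{T_0}^--(T-T_0)(U+U').$$

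The first term contributes at most $Ce^{-L}$, because the part with $|S(T-T_0)|\le L$ cancels by oddness. The second contributes at most $2S^{-2}\int|t\psi_o(t)|\,dt\le CL^{-2}$. The remaining pairs have probability at most $2\beta$. Therefore $\|H(f)\|\le CL^{-2}$ and $q\|H(f)\|\le C\lambda L$.

Choose $R=C_1L$, with $C_1\ge4/\gamma$ so large that $q\|H(f)\|\le\lambda R/8$. By (3.2) and Lemma 3, the hypothesis of Lemma 4 holds. Since $\phi(R\gamma)\le\lambda$, we obtain $MI\le C\lambda L^2\le Cq/L$. Also $J(f)\le\lambda+Cq\le C/L$, by (3.3) and the boundedness of $\rho$. Lemma 5 with $\varepsilon=C/L$ completes the proof. □

**Corollary 1.** *Take $\lambda=n^{-1/3}$, $k=n$, $m=n^3$ and $0<\eta<1/2$. Call the scheme consistent on a problem if $\operatorname{err}(\hat f)\to0$ in probability.*

1. *With $q=0$, it is consistent for all spread input laws and all noise bounded by $\eta$ if and only if $\eta\le\tau$.*
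2. *With $q=\lambda\ln^3(1/\lambda)$, logistic regression with a filter is consistent for all finite-dimensional problems with a positive margin and uniform noise $\eta$ if $\eta<\tau$. It fails on one such problem if $\eta>\tau$.*
3. *With $q=1$ and $\tau=1/2$, it is consistent for every input law under uniform noise.*

*Proof.* For large $n$, these runs have the accuracy required in Theorems 1, 3 and 4, with $\delta=n^{-1/2}$. Let $n\to\infty$, and in Theorem 3 then let $\gamma\to0$. The negative statements follow from Theorem 2. □

## 4. Markov sampling and other cleaning rules

### 4.1. Tolerance of common rules

For Markov sampling, $\psi=(e^{-\phi})'$. Hence its tolerance is $1/2$ exactly when

$$e^{-\phi(t)}+e^{-\phi(-t)}=1,$$

that is, when the loss is a negative log-likelihood. The logistic loss has this property. A smoothed hinge loss vanishes on a half-line, so Markov sampling with it has tolerance zero.

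For the logistic loss, a filter satisfies $\psi(t)=a(t)\sigma(-t)$, so $\tau=1/2$ exactly when $a(t)=e^ta(-t)$. A rule with $b=1-a$ satisfies $\psi=a-\sigma$. These formulas give Table 1.

**Table 1.** Exact tolerances for the logistic loss.

| Rule | $a(t)$ | $b$ | $\tau$ |
|---|---|---|---|
| Independent sampling | $1$ | $0$ | $0$ |
| Delete large losses, $\vartheta\ge0$ | $\mathbf 1\{t\ge-\vartheta\}$ | $0$ | $0$ |
| **Markov sampling** | $\sigma(t)$ | $0$ | **1/2** |
| Tempered weights, $0<\beta\ne1$ | $\sigma(t)^\beta$ | $0$ | $0$ |
| Inflated weights, $\alpha\ge1$ | $\min\{1,\alpha\sigma(t)\}$ | $0$ | $1/(1+\alpha)$ |
| Relabel misclassified examples | $\mathbf 1\{t\ge0\}$ | $1-a$ | $0$ |
| Mix labels with predictions, $0<\beta\le1$ | $\beta+(1-\beta)\sigma(t)$ | $1-a$ | $0$ |
| EM with assumed flip rate $\eta_0\in(0,\frac12)$ | $\sigma(t+\Lambda_0)$ | $1-a$ | $\eta_0$ |

In the last row $\Lambda_0=\ln\frac{1-\eta_0}{\eta_0}$, and the ratio $\psi(t)/\psi(-t)=(e^{-t}+e^{-\Lambda_0})/(1+e^{-t-\Lambda_0})$ decreases to $e^{-\Lambda_0}$.

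### 4.2. The need for interpolation

The distribution-free conclusion of Theorem 3 fails if the interpolation step is omitted.

**Proposition 2.** *Consider logistic regression with Markov sampling, $q=0$, and uniform noise $0<\eta\le1/4$. There is a three-point input law with an atom $v$ such that, for every fixed $\lambda$ and $k$, all of $f_1,\dots,f_k$ misclassify $v$ with probability tending to one as $n,m\to\infty$.*

*Proof.* Constants may depend on $\eta$. With $\Lambda=\ln\frac{1-\eta}\eta\ge\ln3$,

$$g_\eta(t',t)=(1-\eta)\sigma(t')\sigma(-t)(1-e^{t-t'-\Lambda})=\eta\sigma(-t')\sigma(t)(e^{\Lambda-t+t'}-1).$$

For $t,t'\ge0$, put $A_1=g_\eta(t',t)$, $A_2=g_\eta(2t',2t)$ and $\chi=e^{-2\min\{t,t'\}}$. If $t-t'\ge3\Lambda/4$, the second formula gives $A_2\le-c\chi$. Otherwise the first gives $A_1\ge c\chi$. In that case also $A_2\le\frac32A_1$, because

$$\sigma(2t')\le\tfrac54\sigma(t'),\qquad\sigma(-2t)\le\sigma(-t),\qquad1-e^{2(t-t')-\Lambda}\le\tfrac98(1-e^{t-t'-\Lambda}).$$

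Consequently,

$$A_2\le-c\chi\quad\text{or}\quad2A_1-A_2\ge c\chi.\tag{4.1}$$

Up to scaling, put mass $(1-s)/2$ at each of $(1,0)$ and $(0,1)$, and a small mass $s$ at $v=(2,-6)$. Let $f^*$ have direction $(4,1)$, and let $O=\{(w_1,w_2):0\le w_1\le2w_2\}$. On $O$ we have $f(v)\le-2w_2$.

Given $f'\in O$, the population refit minimizes a strongly convex function $Q$ with

$$-\nabla Q(f)=E[g_\eta(f'(U),f(U))U]-2\lambda f.$$

For $f\in O$, the atom $v$ contributes at most $Cs\chi$ in norm, where $t=w_2$ and $t'=w_2'$. For small $s$, every boundary point of $O$ therefore has a feasible descent direction. At the origin it is $(1,1)$, and elsewhere on $w_1=0$ it is $(1,0)$. At $f=(2t,t)$ with $t>0$, use $g_\eta(w_1',2t)\le A_2$. The direction is $(-1,0)$ in the first case of (4.1). In the second case it is $(-1,2)$, which is orthogonal to $f$.

The minimizer of $Q$ over $O$ is thus interior, and hence global. By induction, all population iterates after $f_0$ satisfy $f(v)<0$, although $f^*(v)>0$. For fixed $\lambda$ and $k$, the actual iterates converge to them in probability, by Lemma 1, the law of large numbers, strong convexity and the Lipschitz continuity of $\sigma$. □

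### 4.3. Explanation of learning performance

The quantity $g_\eta(t)$ is the average pull toward the correct side on an input with clean margin $t$. If it is negative at some $t>0$, the rule cleans too little, and the surviving mislabeled examples stop a correct margin from growing. If it is negative at some $t<0$, the rule cleans too much, and the model preserves its own mistake. Lemma 6 turns either defect into a permanent error.

For logistic regression with Markov sampling, $g_\eta=(1-2\eta)\sigma'$. Noise weakens the pull but never reverses it. This supports the preference for random acceptance over deletion in [7]. It also shows that random acceptance alone is not enough, since every other power of the same weights has tolerance zero.

## 5. Conclusions

We have determined the exact noise tolerance of monotone cleaning schemes for homogeneous halfspaces and spread input laws. Logistic regression with Markov sampling has the optimal tolerance $1/2$. With random interpolation, it learns a halfspace of a bounded kernel under uniform noise for every input law, without knowledge of the noise rate.

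The thresholds are worst-case statements, and the rates are not claimed to be optimal. The positive results use polynomially many rounds and chains longer than the training set, so they do not cover the short runs in the experiments of [7]. Rank-based rules, nonmonotone rules and multiclass problems are not treated here.
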